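# Distant Obstacles Make Quasi-Optimal Navigation Approximate Every Nonsingular Flow in an Empty Room in Dimension Three and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which motions the quasi-optimal navigation controller of Cheniouni, Berkane and Tayebi can produce in an *empty room*: a closed ball that meets no obstacle and does not contain the target. In the plane, the vehicle moves along straight lines. In dimension $n\ge3$, a continuous vector field on the room can be reproduced, by a choice of spherical obstacles, target and gain, if and only if it is a uniform limit of nowhere-zero fields. Reproducing a field means that all closed-loop trajectories in the room satisfy its integral equation, over unit time, up to an arbitrarily small error. The obstacles can be taken arbitrarily far away and arbitrarily well separated, with no equilibrium in the room. Their number is not controlled. The planar statement and the necessity of the condition are proved when blocking obstacles are ordered along the line of sight. Sufficiency also holds for the Euclidean orderings in the original description.

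## 1 Introduction

### 1.1 Motivation

The controller of [1] steers a point vehicle among disjoint balls. It starts from the velocity pointing at the target and deflects it successively onto the cones that enclose the blocking obstacles. Each deflection is as small as possible, and the resulting trajectories are called quasi-optimal.

This construction uses the whole map, so a remote obstacle can change the velocity. Suppose that the vehicle is in an empty room, far from every obstacle. A shortest path to the target leaves the room along a straight line. What can a quasi-optimal trajectory do there? We determine all the possible flows, up to approximation, in dimension three and higher.

### 1.2 Prior Literature

Many navigation feedbacks exclude recurrent motion by design. Navigation functions [2] give gradient systems, and the reactive laws of [3, 4] never increase the distance to the target. No such monotone quantity is given for the map-based controller of [1]. That paper notes that planar trajectories consist of segments and boundary arcs. It also asserts convergence to equilibria in every dimension, and conjectures almost global stability for $n=3$.

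The closest results on unwanted dynamics concern safety filters. Mestres et al. [5] exhibit a limit cycle in $\mathbb R^3$ for one spherical obstacle and a rotating linear nominal field. Kiss et al. [6] report three-state examples with a limit cycle and, for an unstable nominal loop, chaos. These are individual examples in which the nominal dynamics is a design choice. Here the nominal field is always radial, and we characterize the entire set of attainable flows. Realization theorems of this general kind go back to Smale [7] for competing species; see also Tao [8] for potential wells.

Several ideas in the proofs have antecedents. Computing with a small register that repeatedly reads the input is familiar from algebraic complexity [9] and narrow neural networks [10]. Cells with faces transverse to a field appear in Thurston's jiggling [11] and in patchy vector fields [12]. Ordering by power distance is used in [13], the secant homotopy is Hopf's [14], and the horseshoe argument is a case of covering relations [15].

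### 1.3 Contributions

Let $n\ge3$.

- Distant, well-separated obstacles uniformly approximate every field on the room with positive continuous speed whose direction depends continuously on position through one smooth embedded arc of directions (Theorem 1).
- They reproduce the flow of every uniform limit of nowhere-zero fields. Under the line-of-sight ordering, no other field can be reproduced by any world that leaves the room empty (Theorem 2).
- Around any smooth embedded closed curve inside the room, they can create a trapping tube with a horseshoe and no equilibrium. This persists under small changes of the world (Corollary 1).

### 1.4 Organization

Section 2 fixes notation and Section 3 states the problem. Section 4 introduces the worlds and sets of fields used in the construction, which is carried out in Section 5. Section 6 contains the main theorem. All proofs are in the Appendix.

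## 2 Notations and Preliminaries

The closed ball with center $c$ and radius $r$ is $\mathcal B(c,r)$, and $d(x,S)$ is the distance from $x$ to a set $S$. The *room* is $K:=\mathcal B(0,1)\subset\mathbb R^n$. A *field* is a continuous map $K\to\mathbb R^n$. All limits of functions are uniform.

For a unit vector $a$, let $P_a:=I-aa^\top$. For $0<\theta<\pi/2$, define

$$\Pi_{a,\theta}v:=P_av+\min\{a\cdot v,\ \|P_av\|\cot\theta\}\,a. \tag{1}$$

This map fixes all vectors outside the cone $\{\angle(v,a)\le\theta\}$. Inside the cone, it is the projection $\xi$ of [1, Lemma 1]. It is Lipschitz and positively homogeneous, maps the cone into itself, and vanishes only on the ray $\mathbb R_{\ge0}a$. Moreover, $v\cdot\Pi_{a,\theta}v\ge0$.

We use two classical facts.

- **Borsuk's extension theorem** [16]. Let $S\subset K$ be closed. If two maps $S\to\mathbb R^n\setminus\{0\}$ are homotopic and one has a continuous nowhere-zero extension to $K$, then so does the other.
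- **The Poincaré–Miranda theorem** [17]. A continuous map from a box in $\mathbb R^N$ to $\mathbb R^N$ has a zero if, for each $j$, its $j$th component has opposite signs on the $j$th pair of faces.

## 3 Problem Formulation

A *world* consists of finitely many disjoint balls $\mathcal O_i=\mathcal B(c_i,r_i)$, a target $x_d$ outside them, and a gain $\gamma>0$. The workspace is any ball containing all of these and $K$ in its interior; it does not enter the control law. A world is *admissible* if $K$ meets no obstacle and $x_d\notin K$.

For $x\in K$, write

$$\Pi_i^x:=\Pi_{a_i(x),\theta_i(x)},\qquad a_i(x):=\frac{c_i-x}{\|c_i-x\|},\qquad \sin\theta_i(x):=\frac{r_i}{\|c_i-x\|}.$$

The controller starts from $u_0:=\gamma(x_d-x)$ and $y_0:=x_d$. At step $p$, it selects an obstacle $\mathcal O_i$ that meets the segment $[x,y_{p-1}]$, other than the one just used. It sets $u_p:=\Pi_i^xu_{p-1}$, and $y_p$ is the point where the ray $x+\mathbb R_{\ge0}u_p$ touches $\mathcal O_i$. It stops when no obstacle can be selected or $u_p=0$. The last vector is $u(x)$, and the closed loop is $\dot x=u(x)$.

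**Remark 1.** We select the first obstacle met on the way from $y_{p-1}$ to $x$. In [1], the selected obstacle is the nearest one in Euclidean distance, either to $y_{p-1}$ (Algorithm 1) or, after the first step, to the previous obstacle (the text). Our rule makes $u$ continuous on $K$, as intended there. The three rules agree on $K$ in every world that we construct.

**Lemma 1.** *The controller of an admissible world is Lipschitz on $K$ and is a uniform limit of nowhere-zero fields. If $n=2$, every nonconstant trajectory in $K$ is straight.*

*Proof.* See Appendix A.

To compare flows without assuming uniqueness of solutions, we use the error in the integral equation.

**Definition 1.** For fields $W,V$, let

$$E(W,V):=\sup\Big\|x(t)-x(0)-\int_0^tV(x(s))\,ds\Big\|,$$

where the supremum is over $t\in[0,1]$ and all solutions $x:[0,t]\to K$ of $\dot x=W(x)$. A field $V$ is *reproducible* if $\inf E(u,V)=0$, the infimum being over the controllers of admissible worlds.

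Clearly $E(W,V)\le\|W-V\|_\infty$.

**Lemma 2.**

*i) If $E(W_k,W)\to0$, then $\limsup E(W_k,V)\le E(W,V)$ for every field $V$.*

*ii) Let $V$ be $\Lambda$-Lipschitz, and let $\dot x=W(x)$, $\dot y=V(y)$ and $x(0)=y(0)$. As long as both curves stay in $K$,*

$$\|x(t)-y(t)\|\le(1+t)e^{\Lambda t}E(W,V).$$

*Proof.* See Appendix B.

Thus, for a Lipschitz field, a small value of $E$ controls every trajectory in the room, including its timing. The objective is to determine the reproducible fields.

## 4 Sets Definition and Worlds Classification

From now on, $n\ge3$ and $\alpha\in(0,1/10]$ are fixed.

**Definition 2.** Write $c_0:=x_d$. A world with $m\ge0$ obstacles is an *$\alpha$-chain* if

$$r_i<\alpha\|c_i\|,\qquad \|c_{i-1}\|>100\|c_i\|\quad(1\le i\le m),\qquad \|c_m\|>100.$$

It lies *beyond $R$* if $\|c_m\|>R$.

**Lemma 3.** *An $\alpha$-chain is admissible, and any two obstacles $\mathcal O_i,\mathcal O_j$ are at distance at least $\max(r_i,r_j)/(2\alpha)$. Under each rule of Remark 1,*

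$$u(x)=\Pi_m^x\circ\cdots\circ\Pi_1^x\big(\gamma(x_d-x)\big),\qquad x\in K. \tag{2}$$

*Proof.* See Appendix C.

The construction uses three sets.

- The set $\mathcal A$ of *attainable fields* consists of the fields that, for every $R$, are limits of controllers of $\alpha$-chains beyond $R$.
- For a unit vector $a$, the set $\mathcal T_a$ consists of the continuous pairs $\lambda:K\to(0,\infty)$, $w:K\to a^\perp$ for which there are $v_s\in\mathcal A$, defined for all small $s>0$, with
$$a\cdot v_s\to\lambda,\qquad s^{-1}P_av_s\to\lambda w\qquad(s\to0).$$
Such a pair records a speed and an infinitesimal deviation from the direction $a$.
- The set $\mathcal G$ consists of the continuous curves $\Gamma:I\to\mathbb S^{n-1}$, with $I$ a compact interval, such that $\lambda\,(\Gamma\circ f)\in\mathcal A$ for all continuous $\lambda:K\to(0,\infty)$ and $f:K\to I$.

The set $\mathcal A$ is closed. It is invariant under positive scalars and under $v\mapsto Qv(Q^{-1}\,\cdot)$ for rotations $Q$. It contains the constant fields, as one sees by sending the target to infinity with no obstacles. A diagonal argument shows that $\mathcal T_a$ is closed under limits whose first component is positive.

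A ball can be appended to any chain that lies far enough beyond it. Together with (2), this gives the following rule.

> **(A)** Let $v_s\in\mathcal A$ and $\kappa_s>0$. Let $\Pi_s^x$ be the projections of balls $\mathcal B(c_s,r_s)$ with $r_s<\alpha\|c_s\|$ and $\|c_s\|\to\infty$. If $\kappa_s\Pi_s^xv_s(x)$ converges uniformly on $K$, then its limit belongs to $\mathcal A$.

In particular, $\Pi_{a,\theta}\circ v\in\mathcal A$ whenever $v\in\mathcal A$ and $\sin\theta<\alpha$.

## 5 Obstacles Design

### 5.1 Computing with parallax

The direction of a distant ball varies slightly as $x$ moves in the room. If the incoming velocity points almost at its center, the projection amplifies this variation.

**Lemma 4.** *Let $(\lambda,w)\in\mathcal T_a$, $\mu\ge0$ and $0<\theta<\arcsin\alpha$. Put $z(x):=w(x)+\mu P_ax$.*

*i) For $c>0$ and $b\in a^\perp$, one has $(\lambda,cw+b)\in\mathcal T_a$.*

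*ii) The field $\lambda(\|z\|\cos\theta\,a+\sin\theta\,z)$ belongs to $\mathcal A$. If $z$ is nowhere zero, then $(\lambda\|z\|,z/\|z\|)\in\mathcal T_a$.*

*iii) If $\nu\perp a$ is a unit vector and $a':=\cos\theta\,a+\sin\theta\,\nu$, then $(\lambda,P_\nu z)\in\mathcal T_a\cap\mathcal T_{a'}$.*

*Proof.* See Appendix D.

These operations add linear functions to the deviation and, in the limit, multiply it by exponentials. That suffices to compute any scalar function.

**Lemma 5.** *For every orthonormal pair $(a,\tau)$ and all continuous $\lambda:K\to(0,\infty)$ and $f:K\to\mathbb R$, one has $(\lambda,f\tau)\in\mathcal T_a$.*

*Proof.* See Appendix E.

### 5.2 Drawing an arc of directions

Lemma 5 places an arbitrary function along a short arc of directions. Further obstacles drag the end of that arc across the sphere.

**Theorem 1.** *Let $n\ge3$, and let $\Gamma:I\to\mathbb S^{n-1}$ be a uniform limit of smooth embedded arcs. Then $\lambda\,(\Gamma\circ f)\in\mathcal A$ for all continuous $\lambda:K\to(0,\infty)$ and $f:K\to I$.*

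*Proof.* See Appendix F.

## 6 Closed-Loop Analysis

The fields of Theorem 1 have only a one-parameter family of directions. To reach general flows, we make large changes of direction inside thin layers that every trajectory crosses quickly.

**Lemma 6.** *Given $M,\kappa,\rho>0$, there is a constant $J$ with the following property. Let $D$ be a compact subset of a hyperplane with unit normal $\nu$. Let $x:[0,t]\to\mathbb R^n$, with $t\le1$, be a $C^1$ curve of speed at most $M$. Suppose that $\nu\cdot\dot x\ge\kappa$ whenever $d(x,D)\le\rho$, except on a set of times of measure $b$. Then, for $\delta\le\rho/2$, the curve spends time at most $J(\delta+b)$ within distance $\delta$ of $D$.*

*Proof.* See Appendix G.

**Lemma 7.** *Let $H:K\times[0,1]\to\mathbb R^n\setminus\{0\}$ be continuous, with $H(\cdot,0)=V$ and $H(\cdot,1)\equiv e$ constant. For every $\varepsilon>0$, there are disjoint compact sets $Z_1,\dots,Z_N\subset K$, points $x_j\in K$ and a field $W$ such that*

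$$E(W,V)\le\varepsilon,\qquad W=e\ \text{ outside }\textstyle\bigcup_jZ_j,\qquad W(Z_j)\subset H(\{x_j\}\times[0,1]).$$

*Proof.* See Appendix H.

Lemma 7 replaces $V$ by a field with values on finitely many paths issuing from $e$. When these paths are segments, the next lemma joins them into one curve covered by Theorem 1.

**Lemma 8.** *Let $e$ be a unit vector. Let $W$ be a field equal to $e$ outside disjoint compact sets $Z_1,\dots,Z_N$, and suppose that each $W(Z_j)$ lies in a segment $[e,v_j]$ not containing $0$. Then there are nowhere-zero fields $W_\delta\in\mathcal A$ with $E(W_\delta,W)\to0$ as $\delta\to0$.*

*Proof.* See Appendix I.

We can now state the main result.

**Theorem 2.** *Let $n\ge3$ and $\alpha\in(0,1/10]$. For a continuous field $V$ on $K$, the following statements are equivalent.*

*i) $V$ is a uniform limit of nowhere-zero fields.*

*ii) For all $\varepsilon,R>0$, some $\alpha$-chain beyond $R$ has a controller $u$ with no zero in $K$ and $E(u,V)\le\varepsilon$.*

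*iii) $V$ is reproducible.*

*Proof.* See Appendix J.

The only obstruction is therefore topological. Every nowhere-zero field is reproducible. So is $(X(x_1,\dots,x_{n-1}),0)$ for any continuous $X$, being the limit of $(X,\varepsilon)$. A field with an interior zero of nonzero index, such as $V(x)=-x$, is not.

**Corollary 1.** *Let $n\ge3$ and $\alpha\in(0,1/10]$. Let $T\subset K$ be an open tubular neighborhood of a smooth embedded closed curve. There are disjoint compact sets $B_0,B_1\subset T$ with nonempty interiors, and an $\alpha$-chain with no equilibrium in $K$, such that:*

*i) Every trajectory starting in $B_0\cup B_1$ stays in $T$ forever.*

*ii) For every word $i_1\dots i_p$ in $\{0,1\}$, some periodic trajectory makes $p$ turns around $T$ and visits $B_{i_1},\dots,B_{i_p}$ on successive turns.*

*These properties persist under small changes of the centers, radii, target and gain.*

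*Proof.* See Appendix K.

**Remark 2.** The trajectories in item i) approach no equilibrium. Hence the convergence asserted in [1, Lemma 4 and Theorem 1 ii)] fails for $n\ge3$, as does almost global convergence to the target. Since $\alpha$ is arbitrary, Lemma 3 shows that no fixed lower bound on the ratio of gaps to radii restores either property.

## 7 Conclusion

In dimension three and higher, distant balls can make the successive projection controller follow any uniform limit of nowhere-zero fields in an empty room. Under the line-of-sight ordering, these are the only fields it can follow, and in the plane it moves along straight lines.

The result is qualitative. It approximates trajectories rather than velocities, gives no bound on the number of obstacles, and uses a workspace much larger than the room. The number of obstacles needed for a given field and accuracy remains to be determined.

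## Appendix

### A. Proof of Lemma 1

Put $L_0:=\|x_d-x\|$ and $L_i:=(\|c_i-x\|^2-r_i^2)^{1/2}$. If a ray from $x$ meets $\mathcal O_i$ between distances $t_1\le t_2$, then $t_1t_2=L_i^2$. So the point of the ray at distance $L_i$ belongs to $\mathcal O_i$. This has three consequences.

- Obstacles met by one ray are met in the order of their $L_i$.
- If $y\notin\mathcal O_i$, then $\mathcal O_i$ meets $[x,y]$ exactly when it meets the ray from $x$ through $y$ and $L_i<\|y-x\|$.
- If $L_i=L_j$ for distinct obstacles, their closed cones meet only at $0$. If $L_i=L_0$, then $u_0$ is outside the cone of $\mathcal O_i$.

The distance $\|y_p-x\|$ is the number $L_i$ of the obstacle just selected. Hence $u(x)$ is obtained from $u_0$ by applying all the $\Pi_i^x$ with $L_i<L_0$, in order of decreasing $L_i$. Obstacles that are not selected act as the identity.

For $\sigma\in[0,1]$, define $u^\sigma$ in the same way with $(1-\sigma)I+\sigma\Pi_i^x$ in place of $\Pi_i^x$. This map preserves its cone and fixes everything outside it. Thus tied factors commute, and factors tied with $L_0$ fix $u_0$.

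Near any $x_0\in K$, the value $u^\sigma(x)$ is therefore given by one of finitely many Lipschitz compositions, all of which agree at $x_0$. So $u^\sigma$ is continuous. A continuous selection of finitely many Lipschitz maps on a convex set is Lipschitz, which applies to $u=u^1$.

Since $v\cdot\Pi_i^xv\ge0$, the field $u^\sigma$ has no zero for $\sigma<1$. Also $u^\sigma\to u$ as $\sigma\to1$.

Let $n=2$. By uniqueness, $u\ne0$ along a nonconstant trajectory. At each of its points, $u/\|u\|$ equals one of finitely many smooth unit fields $g_j$, namely the direction to the target or a tangent direction to an obstacle. Each satisfies $(g_j\cdot\nabla)g_j=0$. At almost every time when $u/\|u\|=g_j$, the time derivatives of these two functions agree, and hence vanish. The direction is locally Lipschitz in time, so it is constant. ∎

### B. Proof of Lemma 2

i) Choose solutions $x_k:[0,t_k]\to K$ of $W_k$ that attain $E(W_k,V)$ within $1/k$. Pass to a subsequence that realizes the upper limit and has $t_k\to t$.

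The curves $x_k(0)+\int_0^sW(x_k)$ are uniformly Lipschitz and lie within $E(W_k,W)$ of $x_k$. Extend all curves constantly after $t_k$. By the Arzelà–Ascoli theorem, a further subsequence of $x_k$ converges to a solution $x:[0,t]\to K$ of $W$. The errors relative to $V$ converge to that of $x$, which is at most $E(W,V)$.

ii) Sum the errors over at most $1+t$ intervals of length at most one, and apply Gronwall's inequality. ∎

### C. Proof of Lemma 3

For $x\in K$, every point of $\mathcal O_i$ is at distance between $0.89\|c_i\|$ and $1.11\|c_i\|$ from $x$. For $i<j$, the gap between $\mathcal O_i$ and $\mathcal O_j$ is at least $\|c_i\|/2$, and both radii are less than $\alpha\|c_i\|$. This proves the first assertions.

Suppose that $\mathcal O_i$ has just been selected, with tangency point $y$. Initially take $i=0$ and $y=x_d$. Only obstacles of larger index can be selected next, and they meet $[x,y]$ exactly when they meet the corresponding ray. To prove (2), it suffices to show that each rule selects the smallest such index. This is clear for our rule.

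Let $\mathcal O_k$ and $\mathcal O_l$ both meet $[x,y]$, with $i<k<l$. Take $q\in\mathcal O_k\cap[x,y]$, and put $t:=\|q-x\|\ge89\|c_l\|$ and $L:=\|y-x\|$. Then

$$d(y,\mathcal O_k)\le L-t<L-1.11\|c_l\|\le d(y,\mathcal O_l).$$

For $i\ge1$, tangency gives $\|c_i-x\|^2-\|c_i-q\|^2=L^2-(L-t)^2\ge tL$. Hence $\|c_i-x\|-\|c_i-q\|\ge\frac t2\cos\theta_i\ge t/4$, and

$$d(c_i,\mathcal O_k)\le\|c_i-x\|-t/4<\|c_i-x\|-1.11\|c_l\|\le d(c_i,\mathcal O_l).$$

Both Euclidean rules therefore prefer $k$ to $l$. ∎

### D. Proof of Lemma 4

Write $v_s=\lambda_s(a+sw_s)$, where $w_s\perp a$ and $(\lambda_s,w_s)\to(\lambda,w)$.

i) Replacing $v_s$ by $v_{cs}$ multiplies $w$ by $c$. Let $Q_s:=\exp(s(ba^\top-ab^\top))$. Then

$$Q_s(a+sw_s)=a+s(w_s+b)+O(s^2).$$

By uniform continuity of $\lambda$ and $w$, the fields $Q_sv_s(Q_s^{-1}\,\cdot)$ show that $(\lambda,w+b)\in\mathcal T_a$.

ii) First let $\mu>0$. Take the ball with center $c_s:=a/(\mu s)$ and radius $\|c_s\|\sin\theta$. Seen from $x$, its half-aperture tends to $\theta$ and its axis is

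$$a_s(x)=a-\mu sP_ax+O(s^2).$$

Thus $v_s=\lambda_s(a_s+sz+o(s))$, so $P_{a_s}v_s=s\lambda z+o(s)$ and $a_s\cdot v_s\to\lambda>0$. For small $s$, the minimum in (1) is its second entry. Therefore

$$s^{-1}\Pi_s^xv_s\to\lambda(z+\|z\|\cot\theta\,a).$$

Rule (A) gives the first claim, and the case $\mu=0$ follows by letting $\mu\to0$. Setting $s=\tan\theta$ shows that $\lambda(\|z\|a+sz)\in\mathcal A$ for all small $s$. This gives the second claim.

iii) By i), $(\lambda,\nu+sw)\in\mathcal T_a$. Apply ii) to this pair with $s\mu$ in place of $\mu$. Since $\|\nu+sz\|=1+s\,\nu\cdot z+O(s^2)$, the resulting attainable field is

$$\lambda\big((1+s\,\nu\cdot z)a'+s\sin\theta\,P_\nu z+O(s^2)\big).$$

As $P_\nu z\perp a'$, item i) yields $(\lambda,P_\nu z)\in\mathcal T_{a'}$. Now repeat the step from $a'$ back to $a$, with $\mu=0$. It does not change $P_\nu z$, which is orthogonal to the plane of $a$ and $a'$. ∎

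### E. Proof of Lemma 5

For an orthonormal pair $(a,\tau)$, let $\mathcal F(\lambda):=\{f:(\lambda,f\tau)\in\mathcal T_a\}$.

*Independence of the pair.* By Lemma 4 iii) with $\mu=0$, this set is unchanged when $a$ turns through a small angle in $\tau^\perp$. It is also unchanged when $\tau$ is replaced by a unit vector $\tau'\perp a$ with $\tau\cdot\tau'>0$. Indeed, take $\nu\perp\tau'$ in the plane of $\tau$ and $\tau'$. Then $P_\nu\tau=(\tau\cdot\tau')\tau'$, and Lemma 4 i) removes the factor. Since $n\ge3$, these moves connect all orthonormal pairs.

*Affine operations.* Apply Lemma 4 iii) successively with $\nu$ running through an orthonormal basis of the nonzero space $\{a,\tau\}^\perp$. Use $\mu$ in the first step and $0$ afterwards. This gives

$$(\lambda,w)\in\mathcal T_a\ \Longrightarrow\ \tau\cdot(w+\mu x)\in\mathcal F(\lambda)\qquad(\mu\ge0). \tag{3}$$

Since $\tau$ is arbitrary, $\mathcal F(\lambda)$ is invariant under the addition of linear functions. By Lemma 4 i), it is also invariant under positive scalars and the addition of constants.

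*Multiplication.* Let $f\in\mathcal F(\lambda)$, $0<\mu<1$ and $\varepsilon>0$. Let $\nu$ be a unit vector orthogonal to $a$ and $\tau$. Then $(\lambda,w)\in\mathcal T_a$ for

$$w:=(\varepsilon f-\mu\,\tau\cdot x)\tau+\nu.$$

The vector $z=w+\mu P_ax=\varepsilon f\tau+\nu+\mu P_\tau P_ax$ is nowhere zero. Lemma 4 ii), then (3) with parameter $0$, and then division by $\varepsilon$ give $f/\|z\|\in\mathcal F(\lambda\|z\|)$. Letting $\varepsilon\to0$, we obtain

$$f/q\in\mathcal F(\lambda q),\qquad q:=\|\nu+\mu P_\tau P_ax\|=1+\mu\,\nu\cdot x+O(\mu^2).$$

Repeat this $k$ times with $\mu=M/k$, for fixed $M>0$. Then $q^k\to e^{M\nu\cdot x}$ as $k\to\infty$. Every unit vector $\nu$ can occur, so for every linear function $\ell$,

$$f\in\mathcal F(\lambda)\ \Longrightarrow\ e^{-\ell}f\in\mathcal F(\lambda e^{\ell}). \tag{4}$$

*Density.* Apply (4), add a real constant $c$, and apply (4) with $-\ell$. This shows that $f+ce^\ell\in\mathcal F(\lambda)$. The functions $e^\ell$ span a dense subspace of $C(K)$ by the Stone–Weierstrass theorem. Hence $\mathcal F(\lambda)$ is either empty or all of $C(K)$.

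The constant field $a$ gives $0\in\mathcal F(1)$, so $\mathcal F(1)=C(K)$. For any continuous $\lambda>0$, we therefore have $(1,\lambda\tau)\in\mathcal T_a$. Lemma 4 ii) gives $(\lambda,\tau)\in\mathcal T_a$, so $\mathcal F(\lambda)$ is nonempty. ∎

### F. Proof of Theorem 1

The set $\mathcal G$ is closed under continuous changes of parameter and uniform limits. It is thus closed in the Fréchet distance, that is, the uniform distance up to reparametrization. We use two further properties, valid for $0<\theta<\arcsin\alpha$.

- **(G1)** If $\Gamma\in\mathcal G$ avoids $q$, then $\Pi_{q,\theta}\Gamma/\|\Pi_{q,\theta}\Gamma\|\in\mathcal G$. This is the curve obtained by pushing $\Gamma$ radially out of the spherical cap of radius $\theta$ about $q$. The property follows from (A) and homogeneity, since the speed $\lambda$ is arbitrary.
- **(G2)** For orthonormal $a,\nu,\tau$, the quarter circle $g\mapsto\cos\theta\,a+\sin\theta(\cos g\,\nu+\sin g\,\tau)$, $|g|\le\pi/4$, belongs to $\mathcal G$. This follows from Lemma 5 and Lemma 4 i)–ii), with $z=\nu+(\tan g)\tau$.

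It suffices to treat a smooth embedded arc $\Gamma$. Let $p_1$ be its initial point. Let $p_{k+1}$ be the first point after $p_k$ at spherical distance $\theta$ from $p_k$, and stop at $p_N$ when there is none. Let $C_k$ be the closed cap of radius $\theta$ about $p_k$. The *rear half* of $\partial C_k$ consists of the points whose direction from $p_k$ makes an angle at most $\pi/2$ with the direction to $p_{k-1}$.

After rescaling by $1/\theta$, consecutive centers become equally spaced and collinear as $\theta\to0$, uniformly in $k$. Since $\Gamma$ is embedded, the following hold for small $\theta$:

- (a) $C_i\cap C_k=\varnothing$ if $|i-k|\ge3$.
- (b) $C_{k-1}\cap C_{k+1}$ lies in the interior of $C_k$.
- (c) The rear half of $\partial C_k$ misses $C_{k+1}$.

We construct curves $\Gamma_k\in\mathcal G$, for $1\le k\le N-1$, with two properties. First, $\Gamma_k$ is a concatenation of paths $A_1,\dots,A_k$ with $A_i\subset\partial C_i$. Second, it meets $C_{k+1}$ only in a terminal piece $\beta$, which traces a great-circle arc of the sphere $\partial C_k$ from $\partial C_{k+1}$ to $p_{k+1}$. For $k=1$, take a quarter circle from (G2) ending at $p_2$.

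Suppose that $\Gamma_k$ is given and $k\le N-2$. Put $p:=p_{k+1}$, and let $\omega\perp p$ be the unit direction from $p$ to $p_{k+2}$. Parametrize $\beta$ backwards by arc length, so that $\beta(t)=p+t\zeta+O(t^2)$. The vector $\zeta$ is tangent to $\partial C_k$, while $\omega$ is close to its outer normal. Thus they are linearly independent.

For small $\varepsilon>0$, the point $q:=\cos\varepsilon\,p-\sin\varepsilon\,\omega$ is interior to both $C_k$ and $C_{k+1}$. Hence it is not on $\Gamma_k$, and we may apply (G1) at $q$. Points outside $C_{k+1}$ move by at most $\varepsilon$. The point $\beta(t)$ moves to within $\varepsilon$ of

$$\cos\theta\,q+\sin\theta\,\frac{P_q\beta(t)}{\|P_q\beta(t)\|},\qquad\text{where}\quad P_q\beta(t)=P_p\beta(t)+\varepsilon\omega+O(\varepsilon(t+\varepsilon)).$$

For $t\ge\sqrt\varepsilon$, the direction of $P_q\beta(t)$ is within $O(\sqrt\varepsilon)$ of that of $P_p\beta(t)$. For $t\le\sqrt\varepsilon$, it is within $O(\sqrt\varepsilon)$ of that of $t\zeta+\varepsilon\omega$. The latter turns monotonically towards $\omega$ as $t$ decreases.

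As $\varepsilon\to0$, the pushed curves therefore converge in Fréchet distance to a curve $\Gamma_{k+1}\in\mathcal G$. It is obtained by deleting $\beta$ from $A_k$ and appending a path $A_{k+1}\subset\partial C_{k+1}$ made of two pieces:

1. the radial image of $\beta$ from $p$, ending at $\cos\theta\,p+\sin\theta\,\zeta$;
2. the shortest arc of $\partial C_{k+1}$ from that point to $p_{k+2}$.

Since $\beta\subset C_k$ and $C_k$ is convex, the first piece lies in the rear half of $\partial C_{k+1}$. It misses $C_{k+2}$ by (c). The earlier paths miss $C_{k+2}$ by (a) and (b). Along the second piece, the distance to $p_{k+2}$ decreases. This completes the induction.

Both $A_i$ and the part of $\Gamma$ from $p_i$ to $p_{i+1}$ lie in $C_i$. The part of $\Gamma$ after $p_N$ lies in $C_N$. Hence $\Gamma_{N-1}$ is within $2\theta$ of $\Gamma$ in Fréchet distance. Letting $\theta\to0$ gives $\Gamma\in\mathcal G$. ∎

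### G. Proof of Lemma 6

Divide $[0,t]$ into at most $1+2M/\rho$ intervals of length at most $\rho/(2M)$. In one such interval, let $s_1\le s_2$ be the first and last times with $d(x,D)\le\delta$, if there are any. Then $d(x,D)\le\rho$ throughout $[s_1,s_2]$, so

$$2\delta\ge\nu\cdot(x(s_2)-x(s_1))\ge\kappa(s_2-s_1)-(\kappa+M)b.$$

Sum the resulting bounds on $s_2-s_1$. ∎

### H. Proof of Lemma 7

Extend $H$ to $\mathbb R^n\times[0,1]$ using the radial retraction onto $K$. Put $\kappa:=\min\|H\|$ and $M:=\max\|H\|$. Choose $\rho>0$ and an integer $p\ge1$ such that

$$\|H(x,\sigma)-H(x',\sigma')\|\le\min(\kappa/4,\varepsilon/2) \tag{5}$$

whenever $\|x-x'\|\le2\rho$ and $|\sigma-\sigma'|\le1/p$.

A *$k$-box* centered at $z$ is a parallelepiped each of whose facets has a unit normal $\nu$, inner or outer, with $\nu\cdot H(z,k/p)\ge\kappa/2$. There are $n$ linearly independent such vectors. So every point is the center of arbitrarily small $k$-boxes.

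*Nested layers.* Start with $G_0:=K$ and $\delta_0:=\rho$. For $k=1,\dots,p$, cover $G_{k-1}$ by the interiors of finitely many $k$-boxes, centered on $G_{k-1}$ and of diameter at most $\delta_{k-1}/2$. Let $G_k$ be the union of their boundaries. Then choose $0<\delta_k\le\delta_{k-1}/8$, subject to one more upper bound given below.

Put $U_k:=\{d(x,G_k)\le2\delta_k\}$ and $U_{p+1}:=\varnothing$. Choose a continuous $\chi_k:\mathbb R^n\to[0,1]$ equal to $1$ where $d(x,G_k)\le\delta_k$ and to $0$ outside $U_k$. Set

$$\sigma(x):=\frac{\chi_1(x)+\dots+\chi_p(x)}{p}.$$

The sets $U_k$ decrease with $k$. Within distance $\delta_{k-1}/2$ of $G_k$, we have $\chi_1=\dots=\chi_{k-1}=1$. In particular, $\sigma=1$ where $d(x,G_p)\le\delta_p$.

*The field.* Every component of $K\setminus G_p$ has diameter at most $\rho$. Indeed, take the largest $k$ such that it meets $G_{k-1}$. It then meets the interior of a $k$-box and avoids its boundary, so it lies in that box.

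These components are relatively open in $K$. They therefore divide the compact set $\{x\in K:d(x,G_p)\ge\delta_p\}$ into finitely many nonempty disjoint compact sets $Z_j$. Choose $x_j\in Z_j$, and define

$$W(x):=H(x_j,\sigma(x))\ \text{ on }Z_j,\qquad W(x):=e\ \text{ elsewhere}.$$

This field is continuous, since $\sigma=1$ wherever $d(x,G_p)\le\delta_p$. At every $x\in K$, one has $W(x)=H(x',\sigma(x))$ for some $x'$ with $\|x'-x\|\le\rho$.

*Time in the layers.* Take a solution of $W$ in $K$ of duration at most one, and let $t_k$ be the time it spends in $U_k$. Let $D$ be a facet of one of the chosen $k$-boxes, with normal $\nu$ as above.

If $d(x,D)\le\delta_{k-1}/2$ and $x\notin U_{k+1}$, then $\sigma(x)\in[(k-1)/p,k/p]$. Moreover, $x'$ is within $2\rho$ of the center of the box. By (5), $\nu\cdot W(x)\ge\kappa/4$. Applying Lemma 6 to all the facets gives

$$t_k\le J_k(\delta_k+t_{k+1}),\qquad t_{p+1}=0.$$

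The constant $J_k$ depends only on $M$, $\kappa$, $\delta_{k-1}$ and the number of $k$-boxes. It is therefore known before $\delta_k$ is chosen. We require $J_1\cdots J_k\delta_k\le\varepsilon/(4Mp)$, and obtain

$$t_1\le\sum_{k=1}^pJ_1\cdots J_k\delta_k\le\frac{\varepsilon}{4M}.$$

Outside $U_1$, we have $\sigma=0$ and $\|W-V\|\le\varepsilon/2$. Inside it, $\|W-V\|\le2M$. Hence $E(W,V)\le\varepsilon$. ∎

### I. Proof of Lemma 8

Put $\psi(x):=\angle(W(x),e)$, and choose $\psi_0\in(0,\pi)$ with $\psi\le\psi_0$. On $Z_j$, we have $W/\|W\|=\cos\psi\,e+\sin\psi\,w_j$ for a constant unit vector $w_j\perp e$.

Merge the sets that have the same $w_j$. Number the rest so that a smooth embedded arc in the unit sphere of $e^\perp$ passes through $w_1,\dots,w_N$ in this order. For $n=3$, use the cyclic order. With $\phi(t):=2\psi_0\,d(t,\mathbb Z)$, define

$$\Gamma(t):=\cos\phi(t)\,e+\sin\phi(t)\,w_j,\qquad j-1\le t\le j.$$

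This curve goes out from $e$ and back along each of $N$ meridians.

It is a uniform limit of smooth embedded arcs $\cos\tilde\phi(t)\,e+\sin\tilde\phi(t)\,w(t)$. Here $\tilde\phi$ is a smooth approximation of $\phi$ with values in $(0,\pi)$. The map $w$ is a regular parametrization of the chosen arc that stays near $w_j$ on $[j-1,j]$, except near the endpoints of this interval. Theorem 1 therefore applies to $\Gamma$.

Each set $\Gamma([i-1,i])$ lies in an open hemisphere. Choose $n$ linearly independent unit vectors $\nu$ with $\nu\cdot\Gamma>0$ on $[i-1,i]$.

Put $Y_N:=\varnothing$. For $i=N-1,\dots,1$, let $Y_i$ be a finite union of small parallelepipeds with these facet normals. Choose them so that their interiors cover $Z_{i+1}\cup Y_{i+1}$ and $Y_i$ misses $Z_1\cup\dots\cup Z_i$.

The boundaries $\partial Y_i$ are pairwise disjoint and miss every $Z_j$. Fix $\rho>0$ such that their closed $\rho$-neighborhoods have the same properties. For $\delta\le\rho/2$, set

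$$f_\delta(x):=\frac{\psi(x)}{2\psi_0}+\sum_{i=1}^{N-1}\max\Big\{0,\,1-\frac{d(x,Y_i)}{\delta}\Big\},\qquad W_\delta:=\|W\|\,(\Gamma\circ f_\delta).$$

The field $W_\delta$ is nowhere zero and belongs to $\mathcal A$.

Outside the $\delta$-neighborhoods of the $\partial Y_i$, the sum is an integer, and it equals $j-1$ on $Z_j$. Thus $W_\delta=W$ there.

In the $\rho$-neighborhood of $\partial Y_i$, we have $W=e$ and $f_\delta\in[i-1,i]$. Each chosen normal for $Y_i$ therefore satisfies $\nu\cdot W_\delta\ge\kappa$ there, for some $\kappa>0$ independent of $\delta$. Apply Lemma 6, with $b=0$, to the intersections of $\partial Y_i$ with the facets.

A solution of $W_\delta$ of duration at most one thus spends time $O(\delta)$ in the set where $W_\delta\ne W$. The difference has norm at most $2$ on that set. Hence $E(W_\delta,W)=O(\delta)$. ∎

### J. Proof of Theorem 2

**i) implies ii).** Let $\mathcal R$ be the set of fields satisfying ii). It contains every nowhere-zero member of $\mathcal A$. By Lemma 2 i), it contains $V$ whenever it contains fields $W$ with $E(W,V)$ arbitrarily small. In particular, it contains the fields $W$ of Lemma 8.

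First let $V$ be nowhere zero, and suppose that $V/\|V\|$ omits some unit vector $-e$. Apply Lemma 7 to

$$H(x,\sigma):=(1-\sigma)V(x)+\sigma e,$$

which never vanishes. The resulting fields satisfy the hypotheses of Lemma 8. Hence $V\in\mathcal R$.

Next let $V$ be any smooth nowhere-zero field. Apply Lemma 7 to

$$H(x,\sigma):=V((1-\sigma)x).$$

The directions of each resulting field $W$ lie on finitely many smooth curves. These cannot cover $\mathbb S^{n-1}$, since $n\ge3$. By the previous case $W\in\mathcal R$, and hence $V\in\mathcal R$.

Finally, every field satisfying i) is a uniform limit of smooth nowhere-zero fields.

**ii) implies iii).** This follows from Lemma 3.

**iii) implies i).** By Lemma 1 and Lemma 2 i), there are smooth nowhere-zero fields $w$ with $E(w,V)$ arbitrarily small. Fix $\eta\in(0,1)$, and put

$$S:=\{x:\|x\|\le1-\eta,\ \|V(x)\|\ge\eta\}.$$

Choose $\rho\in(0,\eta)$ such that $V$ varies by at most $\eta/4$ over distances at most $\rho$. Choose $t_0\in(0,1]$ with $t_0\|V\|_\infty\le\rho/2$. Take $w$ with $E(w,V)<\min(\rho/2,\eta t_0/8)$, and let $\varphi_t$ be its flow.

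For $x\in S$, the trajectory stays within $\rho$ of $x$ until time $t_0$, and so it stays in $K$. For $t_0/2\le t\le t_0$,

$$\Big\|\frac{\varphi_t(x)-x}{t}-V(x)\Big\|\le\frac\eta2. \tag{6}$$

Thus $\varphi_t(x)\ne x$ for these $t$. The same holds for all $0<t\le t_0$, because any period at most $t_0$ has a multiple in $[t_0/2,t_0]$.

The secants $(\varphi_t(x)-x)/t$, extended by $w(x)$ at $t=0$, therefore form a nowhere-zero homotopy on $S$. By (6), it can be continued linearly from $t=t_0$ to $V|_S$ without vanishing. Borsuk's theorem gives a nowhere-zero field $V'$ on $K$ equal to $V$ on $S$.

On $\mathcal B(0,1-\eta)$, define $V'':=V$ on $S$ and $V'':=\eta V'/\|V'\|$ elsewhere. This map is continuous, nowhere zero, and within $2\eta$ of $V$. The fields $x\mapsto V''((1-\eta)x)$ converge to $V$ as $\eta\to0$. ∎

### K. Proof of Corollary 1

The normal bundle of the curve is trivial, so $T$ has smooth coordinates $(q,\phi)\in\mathbb R^{n-1}\times\mathbb R/\mathbb Z$. Choose a smooth $g:\mathbb R\to[-3/4,3/4]$ with $g(\pm1/4)=3/4$ and $g(\pm1/2)=-3/4$. Define

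$$h(q):=\big(g(q_1)+q_2/8,\ -q_1/8,\ q_3/8,\dots,q_{n-1}/8\big).$$

This orientation-preserving diffeomorphism maps $Q:=[-1,1]^{n-1}$ into its interior. It is isotopic to the identity. After a cutoff, its restriction to $Q$ is the time-one map of a compactly supported field $X_\phi(q)$, periodic in $\phi$ and zero for $|\phi|\le1/3$.

Consider $(X_\phi(q),1)$ on a compact solid torus in $T$ whose interior contains $Q\times\mathbb R/\mathbb Z$ and the support of $X$. Since $\mathbb R^n\setminus\{0\}$ is simply connected, this field is null-homotopic. By Borsuk's theorem and smoothing, it extends to a smooth nowhere-zero field $V$ on $K$. Use Theorem 2 to choose an $\alpha$-chain with no equilibrium in $K$ and with $E(u,V)$ small.

Put $B:=Q\times[-1/4,1/4]$. Let $F(q,\phi)$ be the position at time $1-\phi$ of the closed-loop trajectory from $(q,\phi)\in B$. By Lemma 2 ii), these trajectory pieces stay in $T$ and make one turn around it. The map $F$ is continuous and as close as we wish to $(h(q),0)$. In particular, $F$ maps $B$ into its interior, so every trajectory from $B$ stays in $T$.

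Let $B_0$ and $B_1$ be the parts of $B$ with $q_1\in[-1/2,-1/4]$ and $q_1\in[1/4,1/2]$. Item i) follows. For a word $i_1\dots i_p$, consider on $B_{i_1}\times\dots\times B_{i_p}$ the map

$$(z_k)_k\mapsto(F(z_k)-z_{k+1})_k,\qquad z_{p+1}:=z_1.$$

On the two $q_1$-faces of $B_{i_k}$, the first coordinate of $h$ is at least $5/8$ on one and at most $-5/8$ on the other. So the first coordinate of the $k$th component has opposite signs on these faces. Each of its other coordinates has opposite signs on the corresponding faces of $B_{i_{k+1}}$, because $F(B)$ is interior to $B$. The Poincaré–Miranda theorem gives a zero, which yields the periodic trajectory in ii).

The inequalities defining a chain are strict. By (2), the controller depends continuously on the world, uniformly on $K$. By Lemma 2 i), a strict upper bound on $E(u,V)$ therefore survives small perturbations, as does the absence of zeros. ∎
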